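\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{{\bm R}}
\newcommand{\id}{{\rm id}}
\newcommand{\W}{\mathcal{W}}
\begin{document}
\title{Classification of Euclidean Transformation Models in Wasserstein Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein geometry is curved when the sample space has dimension two or more, yet some statistical models lie in it as convex pieces of a Euclidean space. The location-scale model does so whatever its shape is. In this study, we determine all groups of real analytic transformations of $\R^d$ with this property. We show that the sample space splits into orthogonal factors, on each of which a transformation applies one increasing function to generalized eigenvalues or singular values of the data. The factors include the line, spaces with radial maps, spaces of matrices, and a family built from Clifford algebras, and there are finitely many in each dimension. The proof shows that the submanifolds orthogonal to the orbits of the group are isoparametric. It follows that the only finite-dimensional examples are blockwise location-scale groups, and that every example reduces isometrically to one-dimensional models, so that it can be estimated by order statistics.
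\end{abstract}

\section{Introduction}

The quadratic transportation cost makes the probability distributions on $\R^d$ into a metric space. For $d=1$ this space is a convex subset of a Hilbert space, because the cost is the squared $L^2$ distance between quantile functions. For $d\ge2$ it is curved (Kloeckner, 2010; Takatsu, 2011), and distances, geodesics and barycenters can seldom be written down. Models on which the curvature disappears are therefore of particular value.

Amari and Matsuda (2020) showed that the one-dimensional location-scale model is Euclidean for every shape $f$, and Li and Zhao (2019) showed that it is totally geodesic. Later work treated affine deformations (Amari and Matsuda, 2023) and the intrinsic flatness of models with a shape parameter (Fukushi et al., 2025). The same phenomenon underlies the admissible deformations of Boissard et al.\ (2015), the compatible measures of Panaretos and Zemel (2020), and the cases in which linearized optimal transport is exact (Aldroubi et al., 2021; Moosm\"uller and Cloninger, 2023; Khurana et al., 2023). As far as we know, the examples in this literature are all assembled from two constructions found in Cuesta-Albertos et al.\ (1993): maps that act coordinatewise in an orthonormal basis, and radial maps. We know of no earlier result that lists all possibilities.

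Since the theorem of Amari and Matsuda holds for every $f$, it is really a statement about the location-scale group. This raises the question studied here. For which groups $G$ of transformations of $\R^d$ is the model $\{T_\#f:T\in G\}$ a convex piece of a Euclidean space, irrespective of $f$? We allow $G$ to be infinite-dimensional and put no topology on it.

We give a complete answer for groups of real analytic maps (Theorem~\ref{th:main}). The two known constructions exhaust the possibilities for $d\le2$, and for no larger $d$. In general $\R^d$ is an orthogonal sum of what we call spectral spaces, and $G$ acts on each by a functional calculus. The basic examples are $X\mapsto h(X)$ for Hermitian matrices and the analogous operation on singular values. There are also examples, one of them in $\R^{16}$, whose spectral values are not the invariants of any group of rotations. For smooth maps we give a local normal form, and show that a finite list is impossible.

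The main step is to prove that the submanifolds orthogonal to the orbits of $G$ have constant principal curvatures. This lets us use the theory of isoparametric submanifolds, due to Cartan, M\"unzner, Terng, Thorbergsson and others, which we cite and do not reprove.

In section 2, we define Euclidean groups and characterize them by optimal maps. In section 3, we construct the spectral models and list them. Section 4 gives the local normal form, and section 5 the classification. In section 6, we extend the order-statistic estimator of Amari and Matsuda to spectral models. Section 7 examines what remains when convexity is dropped.

\section{Euclidean transformation model}

For compactly supported distributions $p,q$ on $\R^d$, let
\[
C(p,q)=\min_\pi\int|x-y|^2\,d\pi(x,y),
\]
where $\pi$ runs over their couplings. The Wasserstein distance is $C^{1/2}$. We call a smooth map $T:\R^d\to\R^d$ \emph{optimal} if it is the gradient of a convex function.

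We use the following standard facts (Villani, 2003). Optimal couplings have cyclically monotone support, and a smooth map is optimal if and only if its graph is cyclically monotone. If $p$ has a density and $T$ is optimal, then $C(p,T_\#p)=\int|Tx-x|^2dp$. Any other optimal map sending $p$ to $T_\#p$ equals $T$ almost everywhere with respect to $p$, and the unique geodesic from $p$ to $T_\#p$ is $((1-t)\id+tT)_\#p$.

Let $G$ be a group of $C^\infty$ diffeomorphisms of $\R^d$. A \emph{shape} is a compactly supported probability density $f$, and the transformation model with shape $f$ is
\[
S_f=\{T_\#f:T\in G\}.
\]
We say that $G$ is \emph{Euclidean} if, for every shape, $(S_f,C^{1/2})$ is isometric to a convex subset of a Hilbert space. We say that $G$ is \emph{analytic} if its elements are real analytic.

\begin{theorem}\label{th:char}\upshape
The following are equivalent.
\begin{itemize}
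\item[(a)] $G$ is Euclidean.
\item[(b)] Every $S_f$ contains the geodesic between any two of its points.
\item[(c)] Every element of $G$ is optimal, and for $R,T\in G$ and $t\in[0,1]$, the map $(1-t)R+tT$ agrees on any given compact set with some element of $G$.
\end{itemize}
In this case
\begin{equation}\label{eq:iso}
C(R_\#f,T_\#f)=\int|Rx-Tx|^2f(x)\,dx .
\end{equation}
An analytic group is Euclidean if and only if it is a convex set of optimal maps.
\end{theorem}

\begin{proof}
Under (c), $TR^{-1}$ is optimal and sends $R_\#f$ to $T_\#f$. This gives \eqref{eq:iso}, and the image of $G$ in $L^2(f)$ is convex, so (a) holds. Uniqueness of geodesics shows that (a) implies (b).

Assume (b) and fix $T\in G$. Take distinct points $x_1,\dots,x_N$ and pairwise distinct weights $w_i>0$ with sum 1. Let $f_\varepsilon=\sum_iw_i\kappa_\varepsilon(\cdot-x_i)$, where $\kappa_\varepsilon$ is a smooth density whose support is the ball of radius $\varepsilon$ about 0. Let $\pi_\varepsilon$ be the optimal coupling of $f_\varepsilon$ and $T_\#f_\varepsilon$. Along a sequence $\varepsilon\to0$, it converges to an optimal coupling $\pi$ of $\sum w_i\delta_{x_i}$ and $\sum w_i\delta_{Tx_i}$.

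Let $m_\varepsilon$ be the image of $\pi_\varepsilon$ under $(x,y)\mapsto(x+y)/2$. By (b) it is a diffeomorphic image of $f_\varepsilon$, so its support has $N$ components for small $\varepsilon$. This support lies within $o(1)$ of the finite set $\{(x_i+Tx_j)/2\}$, and it comes within $o(1)$ of the midpoint of every pair in the support of $\pi$. Hence there are at most $N$ such midpoints. Distinct pairs have distinct midpoints, because $x+y=x'+y'$ and $\langle x-x',y-y'\rangle\ge0$ force $x=x'$.

Thus $\pi$ is supported on at most $N$ pairs, so it is given by a permutation preserving the weights. This permutation is the identity. Therefore the graph of $T$ is cyclically monotone, and $T$ is optimal.

Now the geodesic from $R_\#f$ to $T_\#f$ is $((1-t)R+tT)_\#f$. By (b) it equals $Q_\#f$ for some $Q\in G$. Both maps are optimal, so they agree on the support of $f$, which can be taken arbitrarily large. This proves (c). The last assertion follows by analytic continuation.
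\end{proof}

{\textbf{Remark}}\quad Formula \eqref{eq:iso} for groups of optimal maps is well known (Boissard et al., 2015), and convex groups of such maps were considered by Aldroubi et al.\ (2021). Theorem~\ref{th:char} shows that nothing else is possible. In particular, a transformation model that is totally geodesic for every shape is automatically flat.

\section{Spectral model}

We first recall what we need about isoparametric submanifolds. A normal field $\xi$ on a submanifold $M\subset\R^d$ is \emph{parallel} if its derivative along every tangent vector $v$ is tangent. This derivative is then $-A_\xi v$, where $A_\xi$ is the symmetric shape operator. A connected $M$ is \emph{isoparametric} if its normal bundle is locally spanned by parallel fields and the eigenvalues of $A_\xi$ are constant for each parallel $\xi$. We allow $M$ to be a point.

The following results are due to Terng (1985, 1987); see also Palais and Terng (1988, Chapter 6). In (I2)--(I4), $M$ is complete and isoparametric.

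\begin{itemize}
\item[(I1)] Every isoparametric submanifold is an open part of a complete one. A complete one is real analytic and has a global parallel normal frame.

\item[(I2)] The sets $\{p+\xi(p):p\in M\}$, with $\xi$ parallel, are called \emph{leaves} and form a partition of $\R^d$. The tangent bundle of $M$ is the sum of common eigenspaces of the shape operators. On the $i$th of them $A_\xi=\langle n_i,\xi\rangle$, for a parallel normal field $n_i$. Let $\Sigma$ be the affine normal space at a point $p_0\in M$. The hyperplanes $\{p_0+\xi:\langle n_i,\xi\rangle=1\}$ of $\Sigma$, for $n_i\ne0$, are called \emph{walls}, and their unit normals \emph{roots}. The reflections in the walls generate a finite group $\W$, the \emph{Weyl group}, which permutes the walls. Each leaf meets $\Sigma$ in exactly one orbit of $\W$.

\item[(I3)] Put the origin at a fixed point of $\W$ in $\Sigma$. Let $\Sigma=\Sigma_1\oplus\dots\oplus\Sigma_m$ be an orthogonal decomposition such that every root lies in one of the summands. Then there is an orthogonal decomposition
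\[
\R^d=V_0\oplus V_1\oplus\dots\oplus V_m,\qquad M=V_0\times M_1\times\dots\times M_m .
\]
Here $M_c\subset V_c$ is compact and isoparametric, lies in a sphere about the origin, and has normal space $\Sigma_c$. Its roots are those lying in $\Sigma_c$. (This is the decomposition into irreducible factors, regrouped.)

\item[(I4)] Every $\W$-invariant polynomial on $\Sigma$ extends to a polynomial on $\R^d$ that is constant on the leaves.
\end{itemize}

Let $V$ be a Euclidean vector space and $M$ a complete isoparametric submanifold of codimension $r$, lying in a sphere about the origin. The position vector is then a parallel normal field with shape operator $-I$, so $\Sigma$ and the walls pass through the origin. Let $e_1,\dots,e_r$ be an orthonormal parallel normal frame. By (I2), every $x\in V$ has a representation
\[
x=\sum_{j=1}^r\lambda_je_j(p),\qquad p\in M,
\]
and $\lambda=(\lambda_1,\dots,\lambda_r)$ is determined by $x$ up to $\W$.

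We call $V$, with this structure, a \emph{spectral space} of rank $r$ in the following two cases.
\begin{itemize}
\item \emph{Eigenvalue type:} $\W$ is the group of all permutations of the $\lambda_j$.
\item \emph{Singular value type:} $\W$ is the group $B_r$ of permutations with arbitrary sign changes, or the group $D_r$, $r\ge2$, of permutations with an even number of sign changes.
\end{itemize}
For a function $h:\R\to\R$, which we always require to be odd in the singular value type, put
\begin{equation}\label{eq:calc}
h_V(x)=\sum_{j=1}^rh(\lambda_j)e_j(p).
\end{equation}
The \emph{spectral distribution} $\rho_q$ of a distribution $q$ on $V$ is the law of $\lambda_J$, or of $|\lambda_J|$ in the singular value type. Here $x\sim q$, and $J$ is independent and uniform on $\{1,\dots,r\}$.

Choose an origin and an orthogonal decomposition $\R^d=V_1\oplus\dots\oplus V_m$ into spectral spaces of ranks $r_1,\dots,r_m$. The corresponding \emph{spectral group} consists of all maps
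\[
T=\bigl((h_1)_{V_1},\dots,(h_m)_{V_m}\bigr),
\]
where the $h_c$ are increasing analytic diffeomorphisms of $\R$.

\begin{theorem}\label{th:spec}\upshape
The map \eqref{eq:calc} is well defined, and every spectral group is an analytic Euclidean group. If $T$ and $R$ are given by $(h_c)$ and $(k_c)$, then
\begin{equation}\label{eq:dist}
C(T_\#f,R_\#f)=\sum_{c=1}^m r_c\,C\bigl((h_c)_\#\rho_c,(k_c)_\#\rho_c\bigr),
\end{equation}
where $\rho_c$ is the spectral distribution of the marginal of $f$ on $V_c$.
\end{theorem}

\begin{proof}
It suffices to treat one factor $V$. Let $h$ be analytic, let $H'=h$, and put $\varphi(x)=\sum_jH(\lambda_j)$. This is well defined because the sum is $\W$-invariant.

Put $P_x(z)=\prod_j(z-\lambda_j)$ and $a=1$ in the eigenvalue type. Put $P_x(z)=\prod_j(z^2-\lambda_j^2)$ and $a=1/2$ in the singular value type. By (I4), the coefficients of $P_x$ are polynomials in $x$. Locally in $x$,
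\[
\varphi(x)=\frac{a}{2\pi i}\oint H(z)\frac{P_x'(z)}{P_x(z)}\,dz
\]
for a fixed contour close to the real axis. Hence $\varphi$ is analytic.

Write $\Lambda(p,\lambda)=\sum_j\lambda_je_j(p)$. On the $i$th eigenspace of the shape operators, the derivative of $\Lambda$ in $p$ is multiplication by $\ell_i(\lambda)=-\langle n_i,\Lambda(p,\lambda)\rangle$. This is a nonzero linear form in $\lambda$ that vanishes on the $i$th wall. Take $\lambda$ off the walls and differentiate $\varphi(\Lambda(p,\lambda))=\sum_jH(\lambda_j)$ in $p$ and in $\lambda$. We obtain
\begin{equation}\label{eq:grad}
\nabla\varphi(\Lambda(p,\lambda))=\Lambda(p,h(\lambda)),\qquad h(\lambda)=(h(\lambda_1),\dots,h(\lambda_r)),
\end{equation}
and by continuity this holds for all $\lambda$. Thus $h_V=\nabla\varphi$ is well defined and analytic. Only finitely many values of $h$ enter \eqref{eq:calc} at a given $x$, so polynomial interpolation shows that $h_V$ is well defined for arbitrary $h$.

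Differentiating \eqref{eq:grad} off the walls, we find that the Hessian of $\varphi$ has the eigenvalues $h'(\lambda_j)$ and $\ell_i(h(\lambda))/\ell_i(\lambda)$. The latter have the form
\[
\frac{h(\lambda_j)-h(\lambda_l)}{\lambda_j-\lambda_l},\qquad
\frac{h(\lambda_j)+h(\lambda_l)}{\lambda_j+\lambda_l},\qquad
\frac{h(\lambda_j)}{\lambda_j},
\]
where the last two occur only for odd $h$. All are positive when $h'>0$. Such points are dense, so $\varphi$ is convex.

By \eqref{eq:calc}, $h\mapsto h_V$ is linear, respects composition and sends the identity to the identity. So the spectral group is a convex group of analytic optimal maps, and Theorem~\ref{th:char} applies. Finally,
\[
\int|h_V-k_V|^2f\,dx=r\int(h-k)^2d\rho_f=r\,C(h_\#\rho_f,k_\#\rho_f),
\]
since $h$ and $k$ are increasing.
\end{proof}

The spectral spaces can be listed. By (I3), this reduces to the known classification of compact irreducible isoparametric submanifolds, which is as follows.

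In codimension one they are spheres. In codimension two they are hypersurfaces of a sphere with $g=3$, $4$ or $6$ principal curvatures, and $\W$ is dihedral of order $2g$ (M\"unzner, 1980). Those with $g=3$ are the four examples of Cartan (1939). Those with $g=4$ are the Clifford examples of Ferus et al.\ (1981) and two others, in $\R^{10}$ and $\R^{20}$ (Cecil et al., 2007; Immervoll, 2008; Chi, 2020). In higher codimension they are principal orbits of isotropy representations of irreducible symmetric spaces (Thorbergsson, 1991), whose Weyl groups are tabulated in Helgason (1978).

Keeping the cases with the required Weyl groups gives the following table.

\begin{center}
\begin{tabular}{llp{8.6cm}}
\hline
Type & Rank & Space\\ \hline
Eigenvalue & 1 & $\R$\\
& 2 & $\R\oplus\R^m$, $m\ge2$, with $\lambda=(t\pm|v|)/\sqrt2$\\
& $\ge3$ & Hermitian $r\times r$ matrices over the reals, complex numbers or quaternions, and over the octonions if $r=3$\\ \hline
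Singular value & 1 & $\R^m$, $m\ge2$, with $\lambda=|x|$\\
& 2 & $\R^m\oplus\R^{m'}$, $m,m'\ge2$, with $\lambda=(|x|\pm|y|)/\sqrt2$\\
& 2 & the examples with $g=4$, each with two frames that differ by a rotation through $\pi/4$\\
& $\ge3$ & real, complex or quaternionic rectangular matrices; real or complex skew-symmetric matrices; complex symmetric matrices; quaternionic skew-Hermitian matrices; two further spaces of rank 3 and dimensions 27 and 54\\ \hline
\end{tabular}
\end{center}

The Weyl group determines the frame up to finitely many choices. Hence there are finitely many spectral groups in each dimension, up to rigid motions.

The Clifford examples are explicit. Let $P_0,\dots,P_m$ be symmetric $2l\times2l$ matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$, where $1\le m\le l-2$. For generic $x$, put
\[
P(x)=\frac{\sum_i\langle P_ix,x\rangle P_i}{\bigl(\sum_i\langle P_ix,x\rangle^2\bigr)^{1/2}},\qquad x_\pm=\frac{x\pm P(x)x}{2}.
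\]
Then $\lambda=(|x_+|,|x_-|)$ and
\[
h_V(x)=h(|x_+|)\frac{x_+}{|x_+|}+h(|x_-|)\frac{x_-}{|x_-|}.
\]
For $m=3$ and $l=8$, and for infinitely many other pairs, the generic level sets of $\lambda$ are not orbits of any group of rotations (Ferus et al., 1981).

{\textbf{Remark}}\quad For matrices, and more generally for symmetric spaces, the convexity of $\varphi$ is classical (Davis, 1957; Lewis, 2000). Note that \eqref{eq:dist} requires no symmetry of $f$.

\section{Local structure of Euclidean model}

We now turn to the converse. In this section $G$ need not be analytic.

\begin{theorem}\label{th:local}\upshape
Let $G$ be Euclidean. For every $x_0$ in a dense open subset of $\R^d$, there are a connected submanifold $M\ni x_0$ of some codimension $k$, an orthonormal parallel normal frame $\xi_1,\dots,\xi_k$ on $M$, and an open convex set $U\subset\R^k$ containing $0$, with the following properties. Put $\Psi(p,u)=p+\sum_ju_j\xi_j(p)$. Then every $T\in G$ satisfies
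\begin{equation}\label{eq:normal}
T(\Psi(p,u))=\Psi(p,H_T(u)),\qquad H_T(u)=(h_{T,1}(u_1),\dots,h_{T,k}(u_k)),
\end{equation}
for $p\in M$ and $u\in U$, where $h_{T,j}'>0$. Moreover $U=\{H_T(0):T\in G\}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:char}, all Jacobians $DT(x)$ are symmetric and positive definite, and every orbit $Gx$ is convex. For $R,T\in G$,
\[
D(TR^{-1})(Rx)=DT(x)\,DR(x)^{-1}.
\]
The left side is symmetric, so $DT(x)$ and $DR(x)$ commute (cf.\ Panaretos and Zemel, 2020). Let $\mathcal A(x)$ be the commutative algebra generated by $\{DT(x):T\in G\}$. The same identity gives $\mathcal A(Rx)\subset\mathcal A(x)$. Using $R^{-1}$ as well, we see that $\mathcal A$ is constant on each orbit.

Let $F(x)$ be the span of $\{Tx-x:T\in G\}$, so that $x+F(x)$ is the affine hull of $Gx$. For $y\in Gx$, the segment from $x$ to $y$ lies in $Gx$ and is mapped by $T$ into $Gx$. Differentiating along it gives $DT(x)(y-x)\in F(x)$. Hence $DT(x)$ preserves $F(x)$ and, being symmetric, also $F(x)^\perp$.

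The convex set $Gx$ has interior points in $x+F(x)$. By the inverse function theorem, elements of $G$ map interior points to interior points. So $Gx$ is open in $x+F(x)$.

The dimension of $F$ is lower semicontinuous, hence locally constant on a dense open set. Let $x_0$ belong to this set and let $k=\dim F(x_0)$. Choose $T_1,\dots,T_k$ such that the fields $T_i-\id$ form a basis of $F$ near $x_0$. They are gradients of functions $\psi_i$. Let $M$ be a small connected piece of the level set of $(\psi_1,\dots,\psi_k)$ through $x_0$. Its normal space at $p$ is $F(p)$.

For every $T\in G$, the field $T-\id$ is normal to $M$. Its derivative along a tangent vector $v\in F(p)^\perp$ is $(DT(p)-I)v$, which is again tangent. Thus \emph{$T-\id$ is a parallel normal field on $M$}. In particular, every vector of $F(x_0)$ extends to a parallel normal field. Choose an orthonormal basis of $F(x_0)$ consisting of common eigenvectors of $\mathcal A(x_0)$, and extend it to $\xi_1,\dots,\xi_k$.

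Parallel fields have constant inner products. Therefore $Tp=\Psi(p,c(T))$, with $c(T)\in\R^k$ independent of $p\in M$. Let $U=\{c(T):T\in G\}$. This is the orbit $Gx_0$ in coordinates, so it is open and convex. Let $H_T:U\to U$ be the restriction of $T$ to this orbit. For $u=c(R)$,
\[
T(\Psi(p,u))=TRp=\Psi(p,c(TR))=\Psi(p,H_T(u)).
\]
The Jacobian of $H_T$ at $u$ is the restriction to $F(x_0)$ of $DT(Rx_0)$, which belongs to $\mathcal A(x_0)$. So it is diagonal with positive entries. Since $U$ is convex, $H_T$ acts coordinatewise.
\end{proof}

{\textbf{Remark}}\quad Without analyticity there is no finite list. Let $K\subset\R^d$ be any smooth convex body with outer normal $\xi$. Let $h$ run over the diffeomorphisms of $[0,\infty)$ that equal the identity near $0$. Define $T_h=\id$ on $K$, and
\[
T_h(p+u\xi(p))=p+h(u)\xi(p),\qquad p\in\partial K,\ u\ge0.
\]
With $\delta={\rm dist}(\cdot,K)$ and $H'=h$, the map $T_h$ is the gradient of
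\[
\tfrac12|x|^2-\tfrac12\delta(x)^2+H(\delta(x))=\max_{y\in K}\bigl(\langle x,y\rangle-\tfrac12|y|^2\bigr)+H(\delta(x)),
\]
which is convex. These maps form a convex group, so they form a Euclidean group for every $K$.

\section{Classification of Euclidean model}

For analytic groups, the normal form \eqref{eq:normal} continues up to the focal points of $M$ and beyond. This is what restricts $M$. A similar mechanism is familiar for transnormal functions (Wang, 1987).

\begin{theorem}\label{th:main}\upshape
An analytic group of diffeomorphisms of $\R^d$ is Euclidean if and only if it is a convex subgroup of a spectral group.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorems~\ref{th:char} and~\ref{th:spec}. For necessity, let $G$ be Euclidean. It is convex by Theorem~\ref{th:char}. Take $x_0$, $M$ and $\Psi$ from Theorem~\ref{th:local}. If $k=0$, every $T$ is the identity on an open set and $G$ is trivial, so assume $k\ge1$.

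\emph{Step 1: continuation.}
Let $\Sigma=\Psi(x_0,\R^k)$. Each $T$ maps an open subset of $\Sigma$ into $\Sigma$, and so maps all of $\Sigma$ into $\Sigma$. Thus $H_T$ extends analytically to $\R^k$, with inverse $H_{T^{-1}}$. Its Jacobian remains diagonal, and it is positive because $DT$ is. So the $h_{T,j}$ are increasing analytic diffeomorphisms of $\R$. For each $p\in M$, both sides of \eqref{eq:normal} are analytic in $u$. Hence \eqref{eq:normal} holds for all $u\in\R^k$.

\emph{Step 2: $M$ is isoparametric.}
Let $A_u(p)$ be the shape operator of $\sum_ju_j\xi_j$ at $p$. It is linear in $u$. Differentiating \eqref{eq:normal} along $v\in T_pM$ gives
\[
DT(\Psi(p,u))\,(v-A_u(p)v)=v-A_{H_T(u)}(p)v .
\]
Consequently
\begin{equation}\label{eq:focal}
A_u(p)v=v\quad\Longrightarrow\quad A_{H_T(u)}(p)v=v\quad\mbox{for all }T\in G.
\end{equation}
Choose $T_1,\dots,T_k$ such that the vectors $H_{T_i}(0)$ are linearly independent, and put
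\[
\Delta(u)=\det\bigl(H_{T_1}(u)-u,\dots,H_{T_k}(u)-u\bigr).
\]
This is an analytic function that does not depend on $p$, and $\Delta(0)\ne0$.

Suppose $A_u(p)v=v$ with $v\ne0$. By \eqref{eq:focal}, $A_{H_{T_i}(u)-u}(p)v=0$ for all $i$. If $\Delta(u)\ne0$, then $u$ is a linear combination of the vectors $H_{T_i}(u)-u$, and so $A_u(p)v=0$. This is a contradiction, so $\Delta(u)=0$.

Now fix $u$. Every nonzero eigenvalue $\kappa$ of $A_u(p)$ satisfies $\Delta(u/\kappa)=0$. The analytic function $t\mapsto\Delta(tu)$ is not identically zero, so it has countably many zeros. The ordered eigenvalues of $A_u(p)$ are thus continuous functions on the connected set $M$ with countable range. They are therefore constant.

By (I1), we may replace $M$ by a complete isoparametric submanifold and extend the frame $\xi_j$. By analyticity in $p$, \eqref{eq:normal} remains true. By (I2), $\Psi$ now maps $M\times\R^k$ onto $\R^d$, so \eqref{eq:normal} describes $T$ everywhere.

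\emph{Step 3: $H_T$ commutes with the Weyl group.}
Identify $\Sigma$ with $\R^k$ by means of $u$. By \eqref{eq:focal}, applied to $T$ and to $T^{-1}$, the map $H_T$ sends each wall onto itself.

Let $s$ be the reflection in a wall. By \eqref{eq:normal}, $T$ maps leaves to leaves. Since $u$ and $su$ lie on the same leaf, (I2) gives $H_T(su)\in\W H_T(u)$ for every $u$. The finitely many closed sets $\{u:H_T(su)=wH_T(u)\}$, $w\in\W$, thus cover $\R^k$. One of them has an interior point, and then $H_T\circ s=w\circ H_T$ identically.

Taking $u$ on the wall of $s$, we see that $w$ fixes this wall pointwise. So $w$ is either $s$ or the identity. The latter is excluded because $H_T$ is injective. Hence $H_T$ commutes with $\W$.

\emph{Step 4: the roots.}
Move the origin of $\R^d$ to a fixed point of $\W$ in $\Sigma$. Let $\lambda$ be the correspondingly translated coordinates on $\Sigma$, with basis vectors $\epsilon_j=\xi_j(x_0)$. Then $\W$ is linear, and $H_T$ is still coordinatewise.

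Let $E_1,E_2,\dots$ be the maximal common eigenspaces of the diagonal matrices $DH_T(\lambda)$, where $T\in G$ and $\lambda\in\R^k$. Each is spanned by some of the $\epsilon_j$. Step 3 gives
\[
DH_T(w\lambda)=w\,DH_T(\lambda)\,w^{-1},\qquad w\in\W,
\]
so $\W$ permutes the spaces $E_a$.

Consider the reflection $s$ with root $\alpha$. If $s$ preserves every $E_a$, then $\alpha$ lies in one of them. Otherwise $s$ exchanges some $E_a$ and $E_b$. Then $s-I$ is injective on $E_a$, and it has rank one. So $E_a$ and $E_b$ are lines, spanned by $\epsilon_i$ and $\epsilon_j$ say, and $\alpha$ is proportional to $\epsilon_i\pm\epsilon_j$.

Join $E_a$ and $E_b$ by an edge if the reflection in some wall exchanges them. For each connected component $c$ of this graph, let $\Sigma_c$ be the sum of its members. Every root lies in one $\Sigma_c$, so (I3) splits $\R^d$ into $V_0$ and the spaces $V_c$.

If $\epsilon_j\in\Sigma_c$, then $\xi_j$ is a parallel normal field of $M_c$ in $V_c$. The position vector of $M_c$ is also a parallel normal field. So \eqref{eq:normal} says that $T$ acts factor by factor, as the identity on $V_0$ and as
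\begin{equation}\label{eq:factor}
\sum_{\epsilon_j\in\Sigma_c}\lambda_j\xi_j(p)\ \longmapsto\ \sum_{\epsilon_j\in\Sigma_c}h_{T,j}(\lambda_j)\xi_j(p),\qquad p\in M_c,
\end{equation}
on $V_c$. Here the $h_{T,j}$ are written in the new coordinates.

\emph{Step 5: the factors.}
Suppose first that $\Sigma_c$ is a single $E_a$ of dimension at least two. For distinct $\epsilon_i,\epsilon_j\in E_a$, we have $h_{T,i}'(\lambda_i)=h_{T,j}'(\lambda_j)$ for all $\lambda_i$ and $\lambda_j$. Thus $H_T(\lambda)=\sigma\lambda+\mu$ on $E_a$, with a scalar $\sigma>0$. By Step 3, $\mu$ is orthogonal to all roots. The parallel field $\sum_j\mu_j\xi_j$ then has zero shape operator, so it is a constant vector. Hence \eqref{eq:factor} is a location-scale map of $V_c$. Such maps act coordinatewise in any orthonormal basis. We split $V_c$, and likewise $V_0$, into lines, which are spectral spaces of rank one.

Otherwise the component consists of $r\ge1$ lines. Take a spanning tree of the component, and change the signs of some $\xi_j$ so that every edge of the tree has a root proportional to $\epsilon_i-\epsilon_j$. The Weyl group of $M_c$ then contains all permutations of the $r$ coordinates. Its roots are proportional to vectors $\epsilon_i-\epsilon_j$, $\epsilon_i+\epsilon_j$ or $\epsilon_i$. If the third kind occurs, the group is $B_r$. If the second occurs but not the third, it is $D_r$. Otherwise it is the permutation group. So $V_c$ is a spectral space.

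Since $H_T$ commutes with permutations, the functions $h_{T,j}$ in \eqref{eq:factor} all equal one function $h$. For $B_r$ and $D_r$, commutation with the sign changes makes $h$ odd. Thus \eqref{eq:factor} is $h_{V_c}$. The decomposition does not depend on $T$, so $G$ lies in a spectral group.
\end{proof}

The spectral spaces of dimension at most three can be read from the table.

\begin{corollary}\label{cor:low}
An analytic Euclidean group on $\R^2$ is coordinatewise in some orthonormal basis, or radial about some point. On $\R^3$ it is coordinatewise, radial, radial in a plane and monotone along the orthogonal axis, or, after an isometric identification, a group of maps $X\mapsto h(X)$ on real symmetric $2\times2$ matrices.
\end{corollary}

We also obtain a converse to the theorem of Amari and Matsuda in every dimension.

\begin{corollary}
Let $G$ be an analytic Euclidean group such that $S_f$ has finite dimension for one shape $f$. Then there is an orthogonal decomposition of $\R^d$ in which every $T\in G$ has the location-scale form
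\[
T(x_1,\dots,x_m)=(\sigma_1x_1+\mu_1,\dots,\sigma_mx_m+\mu_m),\qquad\sigma_c>0.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:iso} and analyticity, $G$ spans a finite-dimensional space of maps. On each factor $V$ from Theorem~\ref{th:main}, it induces a convex group $G_1$ of functions $h$. The space $L$ spanned by $\{h-\id:h\in G_1\}$ has finite dimension.

If $a\in L$ and $k\in G_1$, then $a\circ k\in L$. Differentiating $a\circ(\id+t(k-\id))$ at $t=0$ shows that multiplication by $a'$ maps $L$ into itself. By the Cayley--Hamilton theorem, $Q(a')a=0$ for a nonzero polynomial $Q$. As $a$ is analytic, $a'$ is constant.

Thus $h(\lambda)=\sigma\lambda+\mu$, and $h_V(x)=\sigma x+\mu\sum_je_j$. In the singular value type, $\mu=0$. In the eigenvalue type, $\sum_je_j$ is orthogonal to all roots, so it is a constant vector.
\end{proof}

\section{$W$-estimator in spectral model}

By \eqref{eq:dist}, estimation in a spectral model is a one-dimensional problem for each factor. Consider one spectral space $V$ of rank $r$ and a known shape $f$. Let $x_1,\dots,x_n$ be independent observations from $p=(h_V)_\#f$, where the increasing diffeomorphism $h$ is unknown.

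Pool the $N=nr$ spectral values of the observations, taking absolute values in the singular value type, and order them as $\lambda_{(1)}\le\dots\le\lambda_{(N)}$. Let $\hat\rho$ be their empirical distribution. Since $\rho_f$ has a density, there are points $z_0<\dots<z_N$ that cut it into $N$ parts of equal mass. Put
\[
\hat h(z)=\lambda_{(i)}\quad(z_{i-1}<z\le z_i),\qquad\hat p=(\hat h_V)_\#f,
\]
where $\hat h$ is extended as an odd function in the singular value type.

\begin{theorem}\upshape
Let $\rho$ and $P$ be the density and the distribution function of $\rho_p$. Then
\[
{\rm E}[C(\hat p,p)]\le\frac{4r}{n}\int_{\{0<P<1\}}\frac{P(z)(1-P(z))}{\rho(z)}\,dz .
\]
\end{theorem}

\begin{proof}
Assume that the integral is finite. The nondecreasing functions $\hat h$ and $h$ send $\rho_f$ to $\hat\rho$ and $\rho_p$. Hence
\[
C(\hat p,p)\le\int|\hat h_V-h_V|^2f\,dx=r\int(\hat h-h)^2d\rho_f=r\,C(\hat\rho,\rho_p).
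\]
Let $\hat P$ be the distribution function of $\hat\rho$. The curve $(1-t)\rho_p+t\hat\rho$ has flux $P-\hat P$ and dominates $(1-t)\rho_p$. So its squared Wasserstein speed is at most $(1-t)^{-1}\int(\hat P-P)^2/\rho$. Integrating the speed gives the inequality of Peyre (2018),
\[
C(\hat\rho,\rho_p)\le4\int\frac{(\hat P-P)^2}{\rho}\,dz .
\]
Finally, $\hat P(z)$ is an average of $n$ independent variables in $[0,1]$ with mean $P(z)$. Its variance is therefore at most $P(z)(1-P(z))/n$.
\end{proof}

When the integral is finite, the whole infinite-dimensional model is thus estimated at the rate $n^{-1/2}$ in Wasserstein distance, whatever the dimension of $V$. The integral is the functional $J_2$ of Bobkov and Ledoux (2019).

For a submodel $h_\theta=\sum_a\theta_a\psi_a$ with linearly independent $\psi_a$, the cost $C(\hat\rho,(h_\theta)_\#\rho_f)$ equals $\int(\hat h-h_\theta)^2d\rho_f$. Its minimizer, when it is an interior point of the parameter set, satisfies
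\[
\sum_b\hat\theta_b\int\psi_a\psi_b\,d\rho_f=\sum_{i=1}^N\lambda_{(i)}\int_{z_{i-1}}^{z_i}\psi_a\,d\rho_f .
\]
For $V=\R$ and $\psi=(1,z)$, this is the $W$-estimator of Amari and Matsuda (2020). For other $V$, it minimizes the cost between spectral distributions, not the cost in $V$ from the empirical distribution.

\section{Flat model without convexity}

The proof of Theorem~\ref{th:char} used convexity for shapes with disconnected support. For connected groups, flatness can take its place. We call $G$ \emph{analytically connected} if each element is joined to the identity by a path $T_t\in G$, $0\le t\le1$, such that $t\mapsto T_tx$ is analytic for every $x$. Convex groups have this property, as do connected Lie groups acting analytically.

\begin{theorem}\upshape
Let $G$ be analytically connected. Suppose that $S_f$ embeds isometrically in a Hilbert space for every shape $f$ whose support is a ball. Then every element of $G$ is optimal. If, in addition, $G$ is analytic and $S_f$ is geodesically convex for a single shape, then $G$ is a convex subgroup of a spectral group.
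\end{theorem}

\begin{proof}
By Schoenberg (1938), embeddability is equivalent to the inequalities
\[
\sum_{a,b}c_ac_b\,C\bigl((R_a)_\#f,(R_b)_\#f\bigr)\le0\qquad\Bigl(R_a\in G,\ \sum_ac_a=0\Bigr).
\]
These pass to weak limits of shapes supported in a fixed ball. So they hold when $f$ is uniform on distinct points $x_1,\dots,x_N$.

Let $\Phi(t)$ be the point of the Hilbert space that represents $(T_t)_\#f$, and put $\gamma(t)=N^{-1/2}(T_tx_1,\dots,T_tx_N)$. For $s$ and $t$ in a short interval, matching $T_sx_i$ with $T_tx_i$ is optimal, so $|\Phi(s)-\Phi(t)|=|\gamma(s)-\gamma(t)|$. On such an interval, $\Phi$ is therefore the composition of $\gamma$ with an affine isometry. It follows that $|\Phi(t)-\Phi(0)|^2$ is analytic on $[0,1]$. It equals $|\gamma(t)-\gamma(0)|^2$ near $0$, and hence at $t=1$.

Thus matching $x_i$ with $T_1x_i$ is always optimal, and $T_1$ is an optimal map. Under the additional assumptions, the last paragraph of the proof of Theorem~\ref{th:char} shows that $G$ is convex. Theorem~\ref{th:main} then applies.
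\end{proof}

The convexity assumption cannot be removed. Let $\eta(s)=\varepsilon\sin s$, and consider the reflections
\[
B(s)=\begin{pmatrix}-\sin\eta(s)&\cos\eta(s)\\ \cos\eta(s)&\sin\eta(s)\end{pmatrix}.
\]
Let $w(s)\in{\bm C}^2$ solve $w'=iBw$ with $w(0)=(0,1)^\top$, so that $|w|=1$. With $b=(1,0)^\top$, put
\[
y(t,s)=tb+\int_0^sB(s')b\,ds'+\varepsilon\,{\rm Re}\bigl(e^{it}w(s)\bigr).
\]
Then $\partial_sy=B(s)\partial_ty$, and $Dy=I+O(\varepsilon)$ uniformly. For small $\varepsilon>0$, the map $y$ is an analytic diffeomorphism of $\R^2$, and $T_\tau(y(t,s))=y(t+\tau,s)$ defines an analytic group.

The Jacobian of $T_\tau$ sends the basis $(\partial_ty,B\partial_ty)$ at $(t,s)$ to the same basis at $(t+\tau,s)$. So it commutes with the reflection $B(s)$, and is therefore symmetric. It is positive definite by continuity in $\tau$. Hence every $T_\tau$ is optimal, and \eqref{eq:iso} holds for every shape.

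This group has no fixed point, so it is not radial. For $s$ near $0$, the direction of $\partial_ty$ varies with $t$. Thus some $DT_\tau$ is not scalar, and its eigendirections are the axes of $B(s)$, which vary with $s$. So the group is not coordinatewise either. By the list in Corollary~\ref{cor:low}, it lies in no spectral group.

\section{Discussion}

A transformation model can be flat in three senses. Its Riemannian curvature may vanish, it may embed isometrically in a Hilbert space, or it may be a convex subset of one. The location-scale model is flat in the strongest sense for every shape, and we have found all analytic groups that share this property. All of them act through increasing functions of one variable. Since those functions may be applied to spectral values, there are more such models than coordinatewise and radial maps suggest.

For the second sense, and for groups that are only smooth, the examples of sections 7 and 4 show that the list is no longer complete. We have not classified the groups that are flat only in the first sense, which is the one studied by Fukushi et al.\ (2025). Nor have we treated models that are totally geodesic only for symmetric shapes, such as elliptical families, which are curved. It would be interesting to know whether these have a comparable classification.

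\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Aldroubi, A., Li, S. and Rohde, G. K. (2021). Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampl. Theory Signal Process. Data Anal.} 19.

Amari, S. and Matsuda, T. (2020). Wasserstein statistics in one-dimensional location-scale model. arXiv:2007.11401.

Amari, S. and Matsuda, T. (2023). Information geometry of Wasserstein statistics on shapes and affine deformations. arXiv:2307.12508.

Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261.

Boissard, E., Le Gouic, T. and Loubes, J.-M. (2015). Distribution's template estimate with Wasserstein metrics. \emph{Bernoulli} 21.

Cartan, \'E. (1939). Sur des familles remarquables d'hypersurfaces isoparam\'etriques dans les espaces sph\'eriques. \emph{Math. Z.} 45.

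Cecil, T. E., Chi, Q.-S. and Jensen, G. R. (2007). Isoparametric hypersurfaces with four principal curvatures. \emph{Ann. of Math.} 166.

Chi, Q.-S. (2020). Isoparametric hypersurfaces with four principal curvatures, IV. \emph{J. Differential Geom.} 115.

Cuesta-Albertos, J. A., R\"uschendorf, L. and Tuero-D\'{\i}az, A. (1993). Optimal coupling of multivariate distributions and stochastic processes. \emph{J. Multivariate Anal.} 46.

Davis, C. (1957). All convex invariant functions of Hermitian matrices. \emph{Arch. Math.} 8.

Ferus, D., Karcher, H. and M\"unzner, H. F. (1981). Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.} 177.

Fukushi, A., Nakanishi-Ohno, Y. and Matsuda, T. (2025). Flatness of location-scale-shape models under the Wasserstein metric. arXiv:2511.09959.

Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.

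Immervoll, S. (2008). On the classification of isoparametric hypersurfaces with four distinct principal curvatures in spheres. \emph{Ann. of Math.} 168.

Khurana, V., Kannan, H., Cloninger, A. and Moosm\"uller, C. (2023). Supervised learning of sheared distributions using linearized optimal transport. \emph{Sampl. Theory Signal Process. Data Anal.} 21.

Kloeckner, B. (2010). A geometric study of Wasserstein spaces: Euclidean spaces. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 9.

Lewis, A. S. (2000). Convex analysis on Cartan subspaces. \emph{Nonlinear Anal.} 42.

Li, W. and Zhao, J. (2019). Wasserstein information matrix. arXiv:1910.11248.

Moosm\"uller, C. and Cloninger, A. (2023). Linear optimal transport embedding: provable Wasserstein classification for certain rigid transformations and perturbations. \emph{Inf. Inference} 12.

M\"unzner, H. F. (1980). Isoparametrische Hyperfl\"achen in Sph\"aren. \emph{Math. Ann.} 251; part II, 256 (1981).

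Palais, R. S. and Terng, C.-L. (1988). \emph{Critical Point Theory and Submanifold Geometry}. Lecture Notes in Math. 1353, Springer.

Panaretos, V. M. and Zemel, Y. (2020). \emph{An Invitation to Statistics in Wasserstein Space}. Springer.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.} 44.

Takatsu, A. (2011). Wasserstein geometry of Gaussian measures. \emph{Osaka J. Math.} 48.

Terng, C.-L. (1985). Isoparametric submanifolds and their Coxeter groups. \emph{J. Differential Geom.} 21.

Terng, C.-L. (1987). Submanifolds with flat normal bundle. \emph{Math. Ann.} 277.

Thorbergsson, G. (1991). Isoparametric foliations and their buildings. \emph{Ann. of Math.} 133.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

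Wang, Q.-M. (1987). Isoparametric functions on Riemannian manifolds, I. \emph{Math. Ann.} 277.

\endgroup
\end{document}
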